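\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\newtheorem*{thr}{Threshold Theorem}
\newtheorem*{fin}{Finite-Horizon Theorem}
\newtheorem*{port}{Portfolio Theorem}
\newtheorem*{brack}{Two-Sided Bound Theorem}
\newtheorem*{hard}{Hardness Theorem}
\newcommand{\head}[1]{\medskip\textbf{#1:}}
\newcommand{\done}{\hfill$\square$}
\title{\bf The Exact Positivity Threshold for Single-Asset Trading
with Delay, and Extensions to Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the account value of a trader whose orders are executed with delay,
when asset returns are bounded but otherwise arbitrary. For one asset and a
one-step delay, Hsieh, Barmish and Gubner proved that feedback gains below a
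threshold $\alpha_-$ exclude bankruptcy and that gains above a larger threshold
$\alpha_+$ do not. They conjectured that $\alpha_+$ is exact. We prove this
conjecture, and we find the exact single-asset threshold in closed form for
every delay $d$. We also show that one path of returns decides single-asset
positivity on every finite horizon. For any number of assets and any delay, we
give an explicit necessary and sufficient condition under a restriction on the
return bounds; for $d=1$, the restriction is that no asset can lose more than a
third of its value in one stage. Without this restriction, we bracket the safe
gains within a factor less than $e$, and we prove that the exact decision
problem is coNP-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}

A trader who aims to keep a fixed proportion of wealth in a risky asset misses
the target when orders take time to execute. After a loss, the pending orders
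are too large for the reduced account, and they can magnify the next loss.
Hsieh, Barmish and Gubner~\cite{HBG} modeled this effect in a frictionless
market and asked which proportions make bankruptcy impossible. They obtained a
sufficient condition and a necessary condition, conjectured that the necessary
one is sharp, and proposed the case of several assets for further study.
In~\cite{HBG2}, they showed that their sufficient threshold is the point at
which borrowing first becomes possible. Thus the conjecture concerns the
leveraged trader. We know of no earlier proof of it.

The account value obeys a linear delay difference equation, and positive
solutions of such equations have a large literature; see
\cite{EZ,LPS,GL,BB,Karpuz}. From it we borrow two devices, namely ratios of
successive terms and comparison with a difference inequality. The classical
tests concern eventual positivity for a given coefficient sequence, usually a
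nonnegative one. Here the coefficient changes sign, its successive values share
the same uncertain returns, and the initial transient affects the answer.

\head{Problem Formulation}
There are $m\ge1$ assets, and orders are executed after $d\ge1$ stages. The
return $v_i(k)$ of asset $i$ at stage $k\ge0$ satisfies
\[
-a_i\le v_i(k)\le b_i,\qquad 0<a_i<1,\quad b_i>0 .
\]
In the notation of~\cite{HBG}, $a_i=|v_{\min,i}|$ and $b_i=v_{\max,i}$. We
write $\mathcal V$ for the set of all such \emph{paths} $v$. A path is
\emph{extreme} if each $v_i(k)$ equals $-a_i$ or $b_i$. Normalized prices and
their ratios are
\[
S_i(k)\doteq\prod_{j=0}^{k-1}(1+v_i(j)),\qquad
\Pi_i(j,k)\doteq \frac{S_i(k)}{S_i(j)} .
\]
Given feedback gains $\alpha_i\ge0$ and account value $X(k)$, the trader orders
a holding of $\alpha_iX(k)/S_i(k)$ shares at stage $k$. The dollar investment
is therefore $u_i(k)=0$ for $k<d$ and
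$u_i(k)=\alpha_i\Pi_i(k-d,k)X(k-d)$ for $k\ge d$. The update
$X(k+1)=X(k)+\sum_iu_i(k)v_i(k)$ gives $X(0)=\dots=X(d)=X_0>0$ and, for
$k\ge d$,
\begin{equation}\label{eq:state}
X(k+1)=X(k)-p(k)X(k-d),\qquad
p(k)\doteq-\sum_{i=1}^m\alpha_i\Pi_i(k-d,k)v_i(k).
\end{equation}
We put $p(k)\doteq0$ for $k<d$, write $X(v,k)$ to display the path, and omit
the index $i$ when $m=1$. The equation analyzed in~\cite{HBG} is the case
$m=d=1$. The portfolio equation proposed there is the case $d=1$.

\head{All-Time Positivity}
Following~\cite{HBG}, \emph{all-time positivity} means that $X(v,k)>0$ for
every $v\in\mathcal V$ and $k\ge0$. For $m=d=1$, that paper proves it for
$\alpha<\alpha_-\doteq1/(1+b)$ and disproves it for $\alpha>\alpha_+$, where
$\alpha_+$ is given by~\eqref{eq:aplus} below with $d=1$. Its All-Time
Positivity Conjecture asserts positivity for $\alpha_-\le\alpha\le\alpha_+$.
This interval can be wide. For returns within $\pm1\%$, it is approximately
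$[0.99,\,25.25]$.

\head{Plan for the Remainder of the Paper}
Section~\ref{sec:main} states the results for one asset and then those for
portfolios. Section~\ref{sec:prelim} collects the supporting lemmas, and
Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:limits} shows,
by an example and a hardness theorem, why the exact portfolio criterion needs a
restriction on the return bounds. Section~\ref{sec:concl} lists the questions
left open.

\section{Main Results}\label{sec:main}

Extending the definition in~\cite{HBG}, the \emph{distinguished path} $v^*$ is
given by
\[
v_i^*(k)=b_i\quad(k<d),\qquad v_i^*(k)=-a_i\quad(k\ge d).
\]
The classical oscillation constant $\kappa_d\doteq d^d/(d+1)^{d+1}$ is the
maximum of $z^d(1-z)$ on $[0,1]$.

\head{The Threshold for One Asset}
Let $m=1$, and measure wealth in shares by $Y(k)\doteq X(k)/S(k)$. While the
state is positive, the leverage $L(k)\doteq u(k)/X(k)$ and the ratio
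$\rho(k)\doteq Y(k+1)/Y(k)$ satisfy
\begin{equation}\label{eq:rho}
\rho(k)=\frac{1+L(k)v(k)}{1+v(k)},\qquad
L(k)=\frac{\alpha}{\rho(k-d)\cdots\rho(k-1)}\quad(k\ge d),
\end{equation}
with $L(k)=0$ for $k<d$. If the return stays at $-a$, a constant ratio $z$ is
possible only when $\alpha$ equals
\[
h(z)\doteq\frac{z^d\,(1-(1-a)z)}{a}.
\]
An initial price rise can already bring the ratio down to $1/(1+b)$. This
suggests maximizing $h$ over $0\le z\le1/(1+b)$. Differentiation shows that
the maximizer is
\[
\mu\doteq\min\left\{\frac1{1+b},\ \frac{d}{(d+1)(1-a)}\right\}
\]
and that the maximum is
\begin{equation}\label{eq:aplus}
\alpha_+\doteq h(\mu)=
\begin{cases}
\alpha^*\doteq\dfrac{a+b}{a(1+b)^{d+1}}&\text{if }d(1+b)>(d+1)(1-a),\\[3mm]
\alpha_s\doteq\dfrac{\kappa_d}{a(1-a)^d}&\text{otherwise.}
\end{cases}
\end{equation}
In both cases $\alpha_+\ge h(1/(1+b))=\alpha^*$.

\begin{thr}
Let $m=1$ and $d\ge1$. All-time positivity holds if and only if
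$\alpha\le\alpha_+$. In that case, along every path and for all $k$,
\begin{equation}\label{eq:bounds}
X(k)\ge\mu^kS(k)X_0,\qquad 0\le L(k)\le\ell\doteq\frac{1-(1-a)\mu}{a}.
\end{equation}
For $\alpha\le\alpha_+$, these bounds remain valid for every investment rule
which, as long as the state is positive, satisfies
\begin{equation}\label{eq:rule}
0\le u(k)\le\alpha\max_{0\le\tau\le\min\{d,k\}}\Pi(k-\tau,k)X(k-\tau).
\end{equation}
\end{thr}

The case $d=1$ proves the All-Time Positivity Conjecture.
Condition~\eqref{eq:rule} allows the delay to vary arbitrarily between $0$ and
$d$, so $\alpha_+$ is also the exact threshold when only the bound $d$ on the
delay is known.

\head{Finite Horizons}
Let $\mathcal A(N)$ be the set of gains $\alpha\ge0$ such that $X(v,k)>0$ for
all $v\in\mathcal V$ and $k\le N$. For $d=1$, this set is found in~\cite{HBG}
for $N\le3$, and the first assertion below is reported there as an observation
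from simulations.

\begin{fin}
Let $m=1$ and $N>d\ge1$. Then $\alpha\in\mathcal A(N)$ if and only if
$X(v^*,k)>0$ for all $k\le N$. Moreover,
$\mathcal A(N)=[0,\alpha_{\max}(N))$, where $\alpha_{\max}(N)$ is the smallest
positive zero of the polynomial $\alpha\mapsto X(v^*,N)$, and
$\alpha_{\max}(N)\to\alpha_+$ as $N\to\infty$.
\end{fin}

\head{An Exact Condition for Portfolios}
Now let $m$ be arbitrary. Along $v^*$, the coefficient $p(k)$ is eventually
equal to
\[
P\doteq\sum_{i=1}^m\alpha_ia_i(1-a_i)^d .
\]
When $P\le\kappa_d$, let $\lambda$ be the unique solution of
$\lambda^d(1-\lambda)=P$ in $[d/(d+1),1]$, and define
\[
c_i(t)\doteq\alpha_ia_i(1-a_i)^{d-t}\lambda^{t-d-1}\quad(0\le t\le d),\qquad
B\doteq\sum_{i=1}^m\sum_{t=1}^dc_i(t)(1+b_i)^t .
\]
Thus $P$ measures the effect of a sustained decline, and $B$ measures that of
the initial rise. Finally, let $R\doteq\max_i(1+b_i)/(1-a_i)$.

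\begin{port}
Let $m,d\ge1$. The state along $v^*$ is positive for all time if and only if
\begin{equation}\label{eq:crit}
P\le\kappa_d\quad\text{and}\quad B\le1 .
\end{equation}
If the return bounds satisfy
\begin{equation}\label{eq:H}
2d\,R^{d-1}a_i\le1-a_i\qquad(i=1,\dots,m),
\end{equation}
then \eqref{eq:crit} is necessary and sufficient for all-time positivity.
\end{port}

For $d=1$, hypothesis~\eqref{eq:H} says only that $a_i\le1/3$, and
\eqref{eq:crit} becomes
\[
4P\le1\quad\text{and}\quad
\sum_{i=1}^m\alpha_ia_i(1+b_i)\le\frac{1+\sqrt{1-4P}}{2}.
\]
The necessity of $4P\le1$ is noted in~\cite{HBG}. Hypothesis~\eqref{eq:H}
restricts neither the gains nor the number of assets. It holds, for example,
for returns within $\pm5\%$ when $d\le5$, and within $\pm1\%$ when $d\le28$.

\head{Portfolios with Arbitrary Return Bounds}
Summing \eqref{eq:state} over $d\le k\le2d$ gives
$X(v^*,2d+1)=(1-\Lambda)X_0$, where
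\[
\Lambda\doteq\sum_{i=1}^m\alpha_ia_i\sum_{n=0}^d(1+b_i)^{d-n}(1-a_i)^n .
\]
This linear function of the gains locates the safe region within the factor
$(1+1/d)^d<e$, whether or not \eqref{eq:H} holds.

\begin{brack}
For all $m,d\ge1$ and all return bounds, all-time positivity holds if
$\Lambda\le(d/(d+1))^d$ and fails if $\Lambda\ge1$. For each $d$, neither
constant can be improved.
\end{brack}

\section{Preliminary Technical Results}\label{sec:prelim}

If all gains vanish, the state is constant. We therefore assume in the lemmas
and proofs that some gain is positive. In the first lemma, $\rho^*$ and $L^*$
denote the quantities in~\eqref{eq:rho} along $v^*$.

\begin{lemma}[Monotone Ratios]\label{lem:mono}
Let $m=1$ and $\alpha\ge\alpha^*$. If $X(v^*,k)>0$ for $k\le N$, then
$1/(1+b)=\rho^*(0)\ge\dots\ge\rho^*(N)$, and $L^*(k)>1$ for $d\le k\le N$.
\end{lemma}

The next lemma adapts the usual comparison argument based on variation of
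constants; compare~\cite{GL,BB}. It makes no assumption on the sign of $p$.

\begin{lemma}[Comparison]\label{lem:comp}
Suppose that for every extreme path there is a positive sequence $Z$ with
$Z(0)=\dots=Z(d)=1$ and
\begin{equation}\label{eq:sub}
Z(k+1)\le Z(k)-p(k)Z(k-d)\qquad(k\ge d).
\end{equation}
Then all-time positivity holds.
\end{lemma}

Suppose that $P\le\kappa_d$. Given a path and a real sequence $Z$, define the
\emph{reserve} at stage $k\ge d$ by
\[
D_Z(k)\doteq\sum_{i=1}^m\sum_{t=1}^dc_i(t)\Pi_i(k-t,k)Z(k-t).
\]
Also put
\[
U_i(k)\doteq\alpha_i\Pi_i(k-d,k)Z(k-d),\qquad
E_i(k)\doteq\lambda\sum_{t=0}^{d-1}c_i(t)\Pi_i(k-t,k)Z(k-t).
\]

\begin{lemma}[Reserve Identities]\label{lem:id}
If $P\le\kappa_d$, then for $k\ge d$,
\begin{align}
D_Z(k+1)&=\sum_i\frac{1+v_i(k)}{1-a_i}\,E_i(k),\label{eq:id1}\\
\sum_iE_i(k)&=(1-\lambda)Z(k)+\lambda D_Z(k)-\sum_ia_iU_i(k),\label{eq:id2}
\end{align}
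and
\begin{multline}\label{eq:id3}
Z(k)-p(k)Z(k-d)-D_Z(k+1)\\
=\lambda\,[Z(k)-D_Z(k)]
+\sum_i(v_i(k)+a_i)\left[U_i(k)-\frac{E_i(k)}{1-a_i}\right].
\end{multline}
\end{lemma}

\begin{lemma}[Sustained Losses]\label{lem:fall}
(a) If $p(k)$ equals a constant greater than $\kappa_d$ for all large $k$, then
$X(k)\le0$ for some $k$.

(b) Let $P\le\kappa_d$ and $K\ge d$. Suppose that $X(0),\dots,X(K)$ are
positive and that $v_i(k)=-a_i$ for all $i$ and all $k\ge K$. Then $X(k)>0$ for
all $k$ if and only if $X(K)\ge D_X(K)$.
\end{lemma}

\begin{lemma}[Window Test]\label{lem:window}
Let $C\doteq(d/(d+1))^{d+1}$ and $p^+(k)\doteq\max\{p(k),0\}$. All-time
positivity holds if, for every extreme path and every $k\ge d$,
\[
\prod_{j=k-d}^k\left(1+\frac{p^+(j)}C\right)\le\frac1C .
\]
\end{lemma}

\head{Remarks on the Lemmas}
By Lemma~\ref{lem:fall}(b), the reserve is the least wealth with which the
trader survives a permanent decline, given the pending orders. To prove the
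Portfolio Theorem, we compare the true account with one from which everything
above the reserve is withdrawn. Lemma~\ref{lem:fall}(a) is
classical~\cite{EZ,LPS}. Lemma~\ref{lem:window} is a product form of the
window-sum nonoscillation tests for nonnegative coefficients; to our knowledge,
the sharp constant $(d/(d+1))^d$ for such sums is due to
Karpuz~\cite{Karpuz}. Both lemmas are proved below in the forms we need.

\section{Proofs of Preliminary and Main Results}\label{sec:proofs}

We treat one asset first and then portfolios.

\head{Proof of Lemma~\ref{lem:mono}}
For $k<d$ we have $\rho^*(k)=1/(1+b)$. For $d\le k\le N$,
\begin{equation}\label{eq:star}
\rho^*(k)=\frac{1-aL^*(k)}{1-a},\qquad
L^*(k)=\frac{\alpha}{\rho^*(k-d)\cdots\rho^*(k-1)} .
\end{equation}
Since $\alpha\ge\alpha^*$,
\[
L^*(d)=\alpha(1+b)^d\ge\frac{a+b}{a(1+b)}>1,
\]
and hence $\rho^*(d)\le1/(1+b)$. Suppose that $d\le k<N$ and that $\rho^*$ is
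nonincreasing up to stage $k$. Then
$L^*(k+1)/L^*(k)=\rho^*(k-d)/\rho^*(k)\ge1$. Therefore $L^*(k+1)>1$ and
$\rho^*(k+1)\le\rho^*(k)$. \done

\head{Proof of Threshold Theorem}
Note that $0<\mu<1$, $\ell>0$ and $\alpha_+=\ell\mu^d$. We claim that
\begin{equation}\label{eq:key}
1+Lw\ge\mu(1+w)\qquad\text{for }0\le L\le\ell,\ -a\le w\le b .
\end{equation}
If $w\ge0$, then $1+Lw\ge1\ge\mu(1+b)\ge\mu(1+w)$. If $w<0$, it suffices to
take $L=\ell$. The affine function $1+\ell w-\mu(1+w)$ vanishes at $w=-a$ and
equals $1-\mu>0$ at $w=0$, which proves the claim.

Let $\alpha\le\alpha_+$, and consider any rule satisfying~\eqref{eq:rule}; the
rule with constant delay $d$ is one of them. We prove by induction that
$Y(k+1)\ge\mu Y(k)>0$ for all $k$. Assume this for all stages before $k$. Then
$Y(0),\dots,Y(k)$ are positive, and \eqref{eq:rule} gives
\[
0\le L(k)\le\alpha\max_{0\le\tau\le\min\{d,k\}}\frac{Y(k-\tau)}{Y(k)}
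\le\alpha\mu^{-d}\le\ell .
\]
The first formula in~\eqref{eq:rho} holds for every rule, so \eqref{eq:key}
yields $\rho(k)\ge\mu$. This completes the induction and
proves~\eqref{eq:bounds}.

Conversely, let $\alpha>\alpha_+$ and suppose that $X(v^*,k)>0$ for all $k$.
By Lemma~\ref{lem:mono}, $\rho^*(k)$ converges to some $z\in[0,1/(1+b)]$.
By~\eqref{eq:star},
\[
a\alpha=\bigl(1-(1-a)\rho^*(k)\bigr)\,\rho^*(k-d)\cdots\rho^*(k-1).
\]
Letting $k\to\infty$ gives $\alpha=h(z)\le\alpha_+$, a contradiction. \done

\head{Proof of Finite-Horizon Theorem}
Suppose that $X(v^*,k)>0$ for $k\le N$. We must show that
$\alpha\in\mathcal A(N)$, and by the Threshold Theorem we may assume
$\alpha>\alpha_+$. Fix any path. It suffices to prove, by induction, that
$\rho(k)\ge\rho^*(k)>0$ for $k<N$. For $k<d$, this follows from $v(k)\le b$.

Let $d\le k<N$. The induction hypothesis and \eqref{eq:rho} give
$0\le L(k)\le L^*(k)$. If $v(k)\ge0$, then
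$\rho(k)\ge1/(1+b)\ge\rho^*(k)$ by Lemma~\ref{lem:mono}. The same lemma gives
$L^*(k)>1$, so $(1+L^*(k)w)/(1+w)$ increases with $w>-1$. Hence, if $v(k)<0$,
\[
\rho(k)\ge\frac{1+L^*(k)v(k)}{1+v(k)}\ge\frac{1-aL^*(k)}{1-a}=\rho^*(k).
\]
This proves the first assertion.

If $\alpha\in\mathcal A(N)$ is decreased, induction in \eqref{eq:star} shows
that none of $\rho^*(0),\dots,\rho^*(N-1)$ decreases. Thus $\mathcal A(N)$ is
an interval containing $0$. It is relatively open in $[0,\infty)$ by
continuity, and it is bounded because $X(v^*,d+1)=(1-\alpha a(1+b)^d)X_0$. At
its right endpoint, there is a first stage $k$, with $d<k\le N$, at which
$X(v^*,k)=0$, and all states up to stage $N$ are nonnegative. If $k<N$, then
$X(v^*,k+1)=-p(k)X(v^*,k-d)<0$, which is impossible. Hence $k=N$, and the
endpoint is the smallest positive zero of $X(v^*,N)$. Finally, the intervals
$\mathcal A(N)$ are nested with intersection $[0,\alpha_+]$, so their right
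endpoints converge to $\alpha_+$. \done

\head{Proof of Lemma~\ref{lem:comp}}
Take $X_0=1$ and fix an extreme path $v$. For $j>d$, let $v^{[j]}$ be the
extreme path $k\mapsto v(j+k)$. Put $G_j(k)\doteq X(v^{[j]},k-j)$ for $k\ge j$
and $G_j(k)\doteq0$ for $k<j$. For $k\ge d$,
\[
G_j(k+1)-G_j(k)+p(k)G_j(k-d)=
\begin{cases}1&\text{if }k=j-1,\\0&\text{otherwise.}\end{cases}
\]
Indeed, for $k<j+d$ this follows from $G_j(j)=\dots=G_j(j+d)=1$, and for
$k\ge j+d$ it is the state equation along $v^{[j]}$. Let
$f(k)\doteq Z(k)-p(k)Z(k-d)-Z(k+1)\ge0$. Then
\[
X(v,N)=Z(N)+\sum_{k=d}^{N-1}f(k)\,G_{k+1}(N),
\]
because both sides solve \eqref{eq:state} with the same initial values. Each
$G_{k+1}(N)$ is the state along an extreme path at a stage earlier than $N$.
Induction on $N$, carried out for all extreme paths simultaneously, gives
$X(v,N)\ge Z(N)>0$.

We pass to arbitrary paths as in~\cite{HBG}. In \eqref{eq:state}, $X(k-d)$
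involves only returns before stage $k-d$, whereas $p(k)$ involves only those at
stages $k-d,\dots,k$. By induction, $X(v,N)$ is affine in each $v_i(j)$
separately. Its minimum is therefore attained on an extreme path. \done

\head{Proof of Lemma~\ref{lem:id}}
The definitions of $c_i(t)$ and $\lambda$ give
\[
c_i(t+1)=\frac{\lambda c_i(t)}{1-a_i},\qquad
\lambda\sum_ic_i(0)=P\lambda^{-d}=1-\lambda,\qquad
\lambda c_i(d)=\alpha_ia_i .
\]
The first relation, together with $\Pi_i(j,k+1)=(1+v_i(k))\Pi_i(j,k)$,
gives~\eqref{eq:id1}. The other two give~\eqref{eq:id2}. To
obtain~\eqref{eq:id3}, write \eqref{eq:id1} as
\[
D_Z(k+1)=\sum_iE_i(k)+\sum_i\frac{v_i(k)+a_i}{1-a_i}E_i(k),
\]
substitute~\eqref{eq:id2}, and use $-p(k)Z(k-d)=\sum_iv_i(k)U_i(k)$. \done

\head{Proof of Lemma~\ref{lem:fall}}
For (a), call the constant $\bar p$ and suppose that the state is always
positive. For large $k$, the ratio $r(k)\doteq X(k+1)/X(k)$ lies in $(0,1)$ and
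satisfies
\[
\bar p=(1-r(k))\,r(k-1)\cdots r(k-d).
\]
Let $\bar r\doteq\limsup r(k)$. Passing to a subsequence along which
$r(k)\to\bar r$ gives $\bar p\le(1-\bar r)\bar r^{\,d}\le\kappa_d$, a
contradiction.

For (b), identity \eqref{eq:id3} with $Z=X$ yields
\begin{equation}\label{eq:geo}
X(k)-D_X(k)=\lambda^{k-K}\,[X(K)-D_X(K)]\qquad(k\ge K).
\end{equation}
If the bracket is nonnegative, induction gives $X(k)\ge D_X(k)>0$ for all
$k\ge K$. Suppose that it is negative. For $k\ge K+d$, we have
$D_X(k)=(1-\lambda)\sum_{t=1}^d\lambda^{t-1}X(k-t)$. With
$x(k)\doteq\lambda^{-k}X(k)$, equation \eqref{eq:geo} becomes
\[
x(k)=\frac{1-\lambda}{\lambda}\sum_{t=1}^dx(k-t)-\gamma
\]
for a constant $\gamma>0$. Here $d(1-\lambda)/\lambda\le1$. If $x$ were always
positive, then $x(k)\le\max_{1\le t\le d}x(k-t)-\gamma$ for $k\ge K+d$. The
maximum over successive blocks of $d$ stages would fall by at least $\gamma$
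per block, contradicting positivity. \done

\head{Proof of Portfolio Theorem}
Along $v^*$, we have $p(k)=P$ for $k\ge2d$, and $D_X(d)=BX_0$ when
$P\le\kappa_d$. The first assertion, and with it the necessity
of~\eqref{eq:crit}, follows from Lemma~\ref{lem:fall} with $K=d$.

Now assume \eqref{eq:crit} and~\eqref{eq:H}, and fix a path. Define
\[
Z(0)=\dots=Z(d)\doteq1,\qquad Z(k)\doteq D_Z(k)\quad(k>d).
\]
The reserve $D_Z(k)$ is a combination of $Z(k-d),\dots,Z(k-1)$ with positive
coefficients. These sum to at most $B\le1$, because
$\Pi_i(k-t,k)\le(1+b_i)^t$. Hence $Z$ is positive, and
\begin{equation}\label{eq:max}
D_Z(k)\le Z(k)\le\max_{1\le t\le d}Z(k-t)\qquad(k\ge d).
\end{equation}
We show that $Z$ satisfies~\eqref{eq:sub}.

First we bound its growth. By \eqref{eq:id1}, \eqref{eq:id2}
and~\eqref{eq:max}, for $k\ge d$,
\[
Z(k+1)\le R\sum_iE_i(k)\le R\,[(1-\lambda)Z(k)+\lambda D_Z(k)]\le RZ(k).
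\]
The inequality $Z(k+1)\le RZ(k)$ also holds for $k<d$, since $R>1$. Iterating
it for $n\le d-1$, and then using \eqref{eq:max} for $n=d$, we obtain
\begin{equation}\label{eq:growth}
Z(j+n)\le R^{d-1}Z(j)\qquad(j\ge0,\ 0\le n\le d).
\end{equation}

Next let $q\doteq1+1/d$ and $\sigma\doteq\sum_{n=1}^dq^n=(d+1)(q^d-1)$.
Convexity gives $q^n\le1+(n/d)(q^d-1)$ for $1\le n\le d$. Summing yields
$\sigma\le d+\sigma/2$, that is, $\sigma\le2d$. Since $\lambda^{-1}\le q$, it
follows that $\sum_{n=1}^d\lambda^{-n}\le2d$.

Substitute $t=d-n$ in the definition of $E_i(k)$. Using
$(1-a_i)^n\Pi_i(k-d+n,k)\le\Pi_i(k-d,k)$, together with \eqref{eq:growth}
and~\eqref{eq:H}, we find
\begin{align*}
E_i(k)&=\alpha_ia_i\sum_{n=1}^d\lambda^{-n}(1-a_i)^n\,\Pi_i(k-d+n,k)\,Z(k-d+n)\\
&\le2d\,R^{d-1}a_i\,U_i(k)\ \le\ (1-a_i)\,U_i(k).
\end{align*}
Every term on the right of \eqref{eq:id3} is therefore nonnegative. Since
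$Z(k+1)=D_Z(k+1)$, this is~\eqref{eq:sub}, and Lemma~\ref{lem:comp} gives
all-time positivity. \done

\head{Proof of Lemma~\ref{lem:window}}
For an extreme path, put $Z(0)\doteq1$ and $Z(k+1)\doteq Z(k)/(1+p^+(k)/C)$.
Then $Z$ is positive and $Z(0)=\dots=Z(d)=1$. For $k\ge d$, the hypothesis
gives $Z(k+1)\ge CZ(k-d)$, so
\[
Z(k)-Z(k+1)=\frac{p^+(k)}{C}Z(k+1)\ge p(k)Z(k-d).
\]
Lemma~\ref{lem:comp} applies. \done

\head{Proof of Two-Sided Bound Theorem}
If $\Lambda\ge1$, then $X(v^*,2d+1)\le0$. For sufficiency, fix an extreme path
and a window of stages $k-d,\dots,k$. Asset $i$ contributes positively to
$p(j)$ only if $j\ge d$ and $v_i(j)=-a_i$. Suppose that exactly $n$ earlier
stages of the window also have return $-a_i$. They all lie among
$j-d,\dots,j-1$, so the contribution is at most
$\alpha_ia_i(1+b_i)^{d-n}(1-a_i)^n$. For each asset, each $n\in\{0,\dots,d\}$
occurs at most once. Hence $\sum_{j=k-d}^kp^+(j)\le\Lambda$. If
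$\Lambda\le(d/(d+1))^d$, the arithmetic--geometric mean inequality gives
\[
\prod_{j=k-d}^k\left(1+\frac{p^+(j)}C\right)
\le\left(1+\frac{\Lambda}{(d+1)C}\right)^{d+1}
\le\left(1+\frac1d\right)^{d+1}=\frac1C,
\]
and Lemma~\ref{lem:window} applies.

For sharpness, take $m=1$ and $\alpha=\alpha_+$. As $a=b\to0$, eventually
$\alpha_+=\alpha_s$, and $\Lambda=\kappa_d\sum_{n=0}^dR^n\to(d/(d+1))^d$. Every
larger gain violates all-time positivity, so the first constant cannot be
raised. As $b\to\infty$ with $a$ fixed, eventually $\alpha_+=\alpha^*$, and
$\Lambda=1-R^{-d-1}\to1$. All-time positivity holds at this gain, so the second
constant cannot be lowered. \done

\section{Limits of the Distinguished Path}\label{sec:limits}

With one asset, $v^*$ decides positivity for all return bounds. With several
assets that can suffer large losses, it can be more damaging for them to fall
in turn than to fall together. Throughout this section, $d=1$.

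\head{Example with Two Identical Assets}
Fix $2/5<a<1/2$, and let
\[
a_1=a_2=a,\qquad b_1=b_2=b\doteq1-2a,\qquad
\alpha_1=\alpha_2=\frac1{8a(1-a)} .
\]
Then $P=1/4$, $\lambda=1/2$, $c_i(1)=1/(4(1-a))$ and $B=1$, so
\eqref{eq:crit} holds. Now let each return alternate between $b$ and $-a$, with
the two assets in opposite phases. For $k\ge1$,
\[
p(k)=\bar p\doteq\frac{a(1+b)-(1-a)b}{8a(1-a)}=\frac{4a-1}{8a}
\in\left(\frac3{16},\frac14\right).
\]
The ratios $r(k)=X(k+1)/X(k)$ satisfy $r(0)=1$ and $r(k)=1-\bar p/r(k-1)$. They
decrease to the larger fixed point $(1+\sqrt{1-4\bar p})/2$, which lies in
$(1/2,3/4)$. Choose $K$ with $X(K)<\frac34X(K-1)$, and change both returns to
$-a$ from stage $K$ on. Then
\[
D_X(K)=\frac{(1+b)+(1-a)}{4(1-a)}\,X(K-1)=\frac34X(K-1)>X(K).
\]
By Lemma~\ref{lem:fall}(b), bankruptcy occurs. Thus, for $d=1$, the bound $1/3$
in the Portfolio Theorem cannot be replaced by any number greater than $2/5$.

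\head{Complexity of the General Problem}
When losses can be nearly total, the damage done by alternation depends on how
evenly the portfolio can be divided into two groups.

\begin{hard}
Given $m$ and rational numbers $\alpha_i,a_i,b_i$ written in binary, deciding
all-time positivity is coNP-hard. This holds even when $d=1$, every $b_i=1$,
and all the $a_i$ are equal.
\end{hard}

\textbf{Proof:}
The problem \textsc{Partition} asks whether positive integers $w_1,\dots,w_m$
with sum $W$ can be divided into two groups of sum $W/2$. It is
NP-complete~\cite{Karp}. Given an instance, set
\[
\varepsilon\doteq\frac1{12W^2},\qquad a_i\doteq1-\varepsilon,\qquad
b_i\doteq1,\qquad\alpha_i\doteq\frac{w_i}{4W(1-2\varepsilon)} .
\]
These data are computable in polynomial time. We show that all-time positivity
holds if and only if no equal division exists. On an extreme path, the
contribution of asset $i$ to $p(k)$, divided by $\alpha_i$, is as follows:
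\[
\begin{array}{c|cccc}
(v_i(k-1),v_i(k))&(b_i,-a_i)&(-a_i,-a_i)&(-a_i,b_i)&(b_i,b_i)\\ \hline
-(1+v_i(k-1))v_i(k)&2(1-\varepsilon)&\varepsilon(1-\varepsilon)&-\varepsilon&-2
\end{array}
\]

If an equal division exists, let its two groups alternate in opposite phases.
Then
\[
p(k)=\frac{2-3\varepsilon}{8(1-2\varepsilon)}>\frac14\qquad(k\ge1),
\]
and positivity fails by Lemma~\ref{lem:fall}(a).

Suppose that no equal division exists, and fix an extreme path. For $k\ge1$,
let $x_k$ be the sum of $w_i/W$ over the assets that rise at stage $k-1$ and
fall at stage $k$. Put $x_0\doteq0$. The sets of assets counted at consecutive
stages are disjoint, so $x_{k-1}\le1-x_k$. Also, $W(1-2x_k)$ is a nonzero
integer, so $(1-2x_k)^2\ge12\varepsilon$. The table gives
\[
1+4p^+(k)\le1+\frac{2x_k+\varepsilon}{1-2\varepsilon}
=\frac{1-\varepsilon+2x_k}{1-2\varepsilon}\qquad(k\ge0).
\]
Consequently, for $k\ge1$,
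\[
(1+4p^+(k-1))(1+4p^+(k))
\le\frac{(2-\varepsilon)^2-(1-2x_k)^2}{(1-2\varepsilon)^2}
\le\frac{4-16\varepsilon+\varepsilon^2}{(1-2\varepsilon)^2}\le4 .
\]
Lemma~\ref{lem:window}, with $C=1/4$, gives all-time positivity. \done

\section{Conclusion and Future Work}\label{sec:concl}

For one asset and any delay, we determined exactly which gains exclude
bankruptcy, on both finite and infinite horizons. The one-step case settles the
conjecture of~\cite{HBG}. For portfolios, the criterion \eqref{eq:crit} is
exact under~\eqref{eq:H}. For unrestricted return bounds, $\Lambda$ brackets
the safe gains within a factor less than $e$, and no exact polynomial-time test
exists unless $\mathrm P=\mathrm{NP}$.

Two questions remain open. The first is how far \eqref{eq:H} can be relaxed.
For $d=1$, our results place the best uniform bound on the $a_i$ between $1/3$
and $2/5$ but do not identify it. The second concerns the Hardness Theorem,
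whose proof uses many assets and losses close to $100\%$. It leaves room for an
efficient exact test when the number of assets is fixed, or when the $a_i$ stay
bounded away from $1$.

\end{document}
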